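# Defining Grammars for All Deterministic Context Free Languages by Finitely Many Contexts and a Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual approach to distributional learning, each non-terminal is defined by a finite set of contexts. We let such a definition scan a string from left to right, note which contexts accept and which reject each prefix, and stop when the outcome lies in a prescribed set. We prove that every deterministic context free language has an unambiguous context free grammar (CFG) in which each non-terminal generates exactly a set defined in this way. A dual learner that uses positive data and membership queries, and outputs CFGs, therefore identifies any deterministic language in the limit, provided that its bound $f$ on contexts per non-terminal and on rule length is large enough for that language. Its update time is polynomial for fixed $f$. We give no bound on the required $f$ or on the size of the grammar. Beyond the deterministic languages, a context sensitive representation can be necessary. We exhibit a context free language that has a Distributional Lattice Grammar, but no CFG whose non-terminals can be soundly interpreted by extended regular expressions over its quotients.

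## 1 Introduction

A learner that has access only to a language needs non-terminals whose meaning can be read off from that language. Clark [1] proposed to define each non-terminal as the set of strings accepted by all of a finite set of contexts. Membership in a non-terminal then reduces to membership in the language, and a wrong rule can be refuted by queries. Grammars with this *finite context property* (FCP) are learnable [1, 2, 3], and they reach well beyond the substitutable languages of [4], to include some inherently ambiguous languages.

They also miss some very simple deterministic ones. Consider

$$L_{\ne}=\{w\in\{a,b\}^* : \Delta(w)\neq 0\},\qquad \Delta(w)=|w|_a-|w|_b .$$

Any Boolean combination of finitely many contexts defines a set $\{w:\Delta(w)\in D\}$ with $D$ finite or cofinite. A derivation of a long string $a^n$ contains a non-terminal with $N\Rightarrow^* a^iNa^j$ and $i+j>0$. The set $D$ of this non-terminal is non-empty and closed under adding $i+j$, so it is all of $\mathbb Z$, and the grammar overgenerates.

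Two questions were posed in [1]. How far can distributional inference be taken while the representation remains a CFG? And are context sensitive formalisms really needed when the target is context free? For the first question the natural benchmark is the class of deterministic context free languages, which are the languages of LR parsing [5].

In related work, Kanazawa and Yoshinaka allow contexts to be used negatively [6], and then allow extended regular expressions over contexts [7], which handles examples like $L_{\ne}$. Ishizaka [8] learns the simple deterministic languages, using non-terminals defined by a condition on a string and its proper prefixes. Mathew, Penelle and Sreejith [9] learn deterministic one-counter automata. These last two results use equivalence queries and meet a stricter standard of efficiency than ours, on smaller classes. We know of no earlier result giving distributionally defined non-terminals for all deterministic languages.

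We show that a prefix condition like Ishizaka's, together with Boolean combinations of contexts, suffices for all of them (Theorem 1). In particular, every deterministic language lies in the class of [7], and star-free expressions of one fixed shape are enough. The learning result follows (Theorem 2). We then answer the second question affirmatively, for every scheme of definition up to that of [7] (Theorem 3).

The difficulty is that a pushdown automaton may pop its stack at a moment which no finite set of contexts reveals. This happens when the continuations available after the pop depend on one another. Our strategy is to describe these continuations with as few parameters as possible, and to move each return to the point where a parameter begins. Such points can be detected. However, a new return may fall in the middle of another symbol, which must then be cut short, and this forces further cuts. The main work is to show that finitely many symbols suffice.

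We use the first-order description of pushdown automata [10, 11]. Eliminating a variable by solving an equation is a device from the work of Sénizergues and Jančar on equivalence [12, 11]. The invariant in Lemma 7 is an analogue for trees of the linear hull of Bell and Smertnig [13].

## 2 Contexts and Patterns

### 2.1 Notation

We fix a finite alphabet $\Sigma$ and write $\lambda$ for the empty string. Given a language $L$, a context $(l,r)$ *accepts* $w$ if $lwr\in L$. The set of strings it accepts is a *quotient* of $L$. For a set $C$ of contexts, $C'$ is the set of strings accepted by all of them. For a finite set $F$ of contexts, the *profile* $F(w)$ is the set of members of $F$ that accept $w$. We write $Sub(D)$ and $Con(D)$ for the substrings and the contexts that occur in a set of strings $D$.

**Definition 1.** *A* test *is a triple $N=(F,\mathit{Acc},\mathit{Stop})$, where $F$ is a finite set of contexts and $\mathit{Acc},\mathit{Stop}\subseteq 2^F$. It defines the set*

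$$[\![N]\!]=\{w : F(w)\in \mathit{Acc},\text{ and }F(u)\notin \mathit{Stop}\text{ for every proper prefix }u\text{ of }w\}.$$

*A CFG for $L$ has the* stopped FCP *if each non-terminal generates exactly the set defined by some test.*

The FCP is the case $\mathit{Acc}=\{F\}$, $\mathit{Stop}=\emptyset$.

*Example 1.* The language $L_{\ne}$ is generated by

$$S\to aP\mid aAS\mid bQ\mid bBS,\qquad A\to b\mid aAA,\qquad P\to\lambda\mid aP\mid aAP,$$

with symmetric rules for $B$ and $Q$. The tests for $A$ and $P$ use the single context $(a,\lambda)$, and both stop when it rejects. The test for $A$ accepts when the context rejects, and the test for $P$ accepts when the context accepts.

### 2.2 Patterns

A *pattern* $M$ over a finite set of variables is a labelled tree, possibly infinite, whose nodes form a non-empty prefix-closed set $\operatorname{dom}M\subseteq\Sigma^*$. An *inner* node is labelled 0 or 1 and has all $|\Sigma|$ children. A *leaf* is labelled by a variable. We identify a language with a pattern without leaves, and a variable with a pattern consisting of one leaf. A pattern is *proper* if its root is inner. Its *arity* is the number of variables that occur in it.

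We write $M/y$ for the subtree at node $y$, and $M|_d$ for the restriction to nodes of length at most $d$. We write $M(t)$ for the result of substituting $t_x$ for each variable $x$. Note that $M(t)|_d$ depends only on $M|_d$ and the $t_x|_d$. Two elementary facts will be used repeatedly.

**(P1)** A finite system $t_x=H_x(t)$, $x\in J$, with every $H_x$ proper, has a unique solution, given by patterns in the variables outside $J$. Indeed, each round of substitution fixes one more level.

**(P2)** Let $M\ne N$. Either $M(t)=N(t)$ has no solution in languages, or every solution satisfies an equation $t_x=H(t)$, where $x$ does not occur in $H$, and $x,H$ depend only on $M,N$. To see this, take the first node, in length-lexicographic order, where the labels differ. If it is inner in both patterns there is no solution. Otherwise it equates a variable with another variable or with a proper pattern, and in the latter case we apply (P1). In particular, patterns that agree on all tuples of languages are equal.

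Let $\Omega$ be a non-empty set. A *family* is a function from $\Omega$ to languages. Patterns act on families pointwise. A tuple of families $\xi=(\xi_p)_{p\in I}$ is *minimal* if there is no tuple $\eta$ of fewer than $|I|$ families such that every $\xi_p$ has the form $H_p(\eta)$.

**Lemma 1.** *Let $\xi$ be minimal.*

*(a) If $M(\xi)=N(\xi)$ then $M=N$.*

*(b) For every $d$ there are $d'$ and a finite $\Omega_0\subseteq\Omega$ such that, for every pattern $M$ over $I$, the truncations $M(\xi(\omega))|_{d'}$, $\omega\in\Omega_0$, determine $M|_d$.*

*Proof.* (a) Otherwise (P2) expresses one component of $\xi$ by the others.

(b) The patterns over $I$ form a compact space, in which a basic open set fixes a truncation. The pairs $(M,N)$ with $M|_d\neq N|_d$ form a compact set. By (a), it is covered by the open sets $\{(M,N):M(\xi(\omega))|_e\ne N(\xi(\omega))|_e\}$, indexed by $\omega$ and $e$. Take a finite subcover. ∎

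### 2.3 Cuts

Suppose that

$$M(\gamma)=E(\xi),\tag{1}$$

where $\xi$ is minimal, $\gamma$ is any tuple of families on the same set, and $M$ and $E$ have disjoint variables. Define a pattern $M\wedge E$ with domain $\operatorname{dom}M\cap\operatorname{dom}E$. A node that is a leaf of $M$ keeps its variable from $M$. Every other node takes its label from $E$. Let $Y$ be the set of nodes that are inner in $M$ and leaves of $E$. Thus $M\wedge E$ is $M$, cut short at $Y$.

If $y\in\operatorname{dom}E$ is a leaf of $M$ labelled $x$, then $\gamma_x=(E/y)(\xi)$. By Lemma 1(a), $E/y$ depends only on $x$, and we call it $E_x$. It follows that

$$E\text{ is obtained from }M\wedge E\text{ by substituting }E_x\text{ for each surviving variable }x\text{ of }M.\tag{2}$$

**Definition 2.** *A* cut *of a proper pattern $M$ is a pattern $M\wedge E$ arising from some instance of (1) with $E$ proper. Cuts are taken up to renaming of variables.*

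In the next two proofs, $X$ is the set of variables of $M$, and $X_0$ is the set of those $x$ for which $\gamma_x$ is not of the form $H(\xi)$. No leaf of $M$ labelled in $X_0$ belongs to $\operatorname{dom}E$. Hence every such leaf has a proper prefix in $Y$.

**Lemma 2.** *A cut of $M$ has arity at most that of $M$.*

*Proof.* Let $J\subseteq I$ be the set of labels of $E$ on $Y$. For $p\in J$ choose $y\in Y$ with label $p$, so that $\xi_p=(M/y)(\gamma)$. Express each $\gamma_x$ with $x\notin X_0$ in terms of $\xi$. This gives $\xi_p=H_p(\gamma_{X_0},\xi)$ with $H_p$ proper. By (P1), all of $\xi$ can be expressed by $\gamma_{X_0}$ and $\xi_{I\setminus J}$. Minimality gives $|J|\le|X_0|$. The variables of the cut lie in $J\cup(X\setminus X_0)$. ∎

**Lemma 3.** *Only finitely many patterns arise from a proper pattern by repeatedly taking cuts.*

*Proof.* We first show that $M$ has finitely many cuts, by describing each one with a bounded number of finite choices. Fix an instance of (1). The first choice is $X_0$. We then maintain two things:

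- a list $y_1,\dots,y_j$ of nodes in $Y$, whose labels $p_1,\dots,p_j$ in $E$ are distinct;
- a set $X_1\subseteq X$ and a tuple $\theta$ of patterns over $X_1$ with $\gamma=\theta(\gamma_{X_1})$.

Initially the list is empty, $X_1=X$, and $\theta$ is the identity. Say that an inner node $y$ of $M$ is *marked by $i$* if $(M/y)(\theta)=(M/y_i)(\theta)$. In that case $(M/y)(\gamma)=\xi_{p_i}$.

Suppose some leaf labelled in $X_0$ has no marked prefix. Take the first such leaf, and its prefix $y\in Y$. If the label of $y$ in $E$ is new, append $y$ to the list. Otherwise the label is some $p_i$. Then $(M/y)(\theta)$ and $(M/y_i)(\theta)$ are different patterns that agree on $\gamma_{X_1}$. We use (P2) to eliminate a variable from $X_1$, and update $\theta$.

The leaf is determined by the earlier choices, so each step has finitely many possible outcomes. There are at most $2|X|$ steps, since $j\le |J|\le|X|$. At the end, every leaf labelled in $X_0$ has a marked prefix.

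We claim that $Y$ then consists of the prefix-minimal marked nodes. Suppose $y$ is marked by $i$ and has no proper prefix in $Y$. Then $y\in\operatorname{dom}E$ and $(E/y)(\xi)=\xi_{p_i}$. By Lemma 1(a), $y$ belongs to $Y$ and has label $p_i$. So every marked node has a prefix in $Y$.

Conversely, let $y\in Y$ have label $p$. No proper prefix of $y$ is marked, since $Y$ is prefix-free. Suppose $y$ is unmarked too. Then every leaf below $y$ labelled in $X_0$ has a marked prefix strictly below $y$. In $M/y$, replace the first marked node on each branch by the corresponding variable $p_i$, and express each remaining $\gamma_x$ in terms of $\xi$. This gives $\xi_p=H(\xi)$ with $H$ proper, contrary to Lemma 1(a). The claim follows, and the choices determine the cut up to renaming.

Next, let $k$ be the arity of the initial pattern. To a pattern of arity at most $k$, assign the sorted list of the least depths of its variables, padded with $\infty$ to length $k$. If $Y=\emptyset$, the cut is $M$ itself. Otherwise let $\ell$ be the least length of a node in $Y$. Every leaf of $M$ of depth at most $\ell$ survives, no new leaf has smaller depth, and a new variable appears at depth $\ell$. So the list decreases lexicographically, and it remains defined by Lemma 2. There is therefore no infinite chain of non-trivial cuts, and König's lemma completes the proof. ∎

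A pattern is *generated* by a set $\mathcal M$ of proper patterns if it can be built from variables by finitely many substitutions into members of $\mathcal M$.

**Lemma 4.** *Let $\mathcal M$ be closed under cuts. If (1) holds and $M$ is generated by $\mathcal M$, then so is $M\wedge E$.*

*Proof.* We use induction on the construction of $M$. If $M$ or $E$ is a variable, so is $M\wedge E$. Otherwise $M=N(M_1,\dots,M_r)$ with $N\in\mathcal M$. The equation $N(M_1(\gamma),\dots,M_r(\gamma))=E(\xi)$ shows that $N\wedge E$ is a cut of $N$. For each surviving argument $i$ we have $M_i(\gamma)=E_i(\xi)$. Substituting the patterns $M_i\wedge E_i$ into $N\wedge E$ gives $M\wedge E$. ∎

**Definition 3.** *A pattern $M$ is* visible *in $L$ if for every $d$ there is a finite set of contexts $F$ such that, for $y\in\operatorname{dom}M$, the profile $F(y)$ determines $(M/y)|_d$.*

**Lemma 5.** *A cut of a visible pattern is visible.*

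*Proof.* For a node $y$ of $M\wedge E$, the truncation $((M\wedge E)/y)|_d$ is determined by $(M/y)|_d$ and $(E/y)|_d$. We have $(E/y)(\xi)=(M/y)(\gamma)$. By Lemma 1(b), $(E/y)|_d$ is therefore determined by $(M/y)|_{d'}$, for a $d'$ that does not depend on $y$. ∎

## 3 Grammar

We now fix a deterministic context free language $L$. Our aim is a finite set of visible patterns that contains $L$ and generates all the children $M/a$ of its members.

### 3.1 Stacks

A *deterministic first-order grammar* has finitely many symbols. Each symbol $A$ has a finite set $Q_A$ of argument places and an output bit. For each letter $a$ it has one rule $A(x)\xrightarrow{a}e$, where $e$ is a finite term over the variables $x=(x_q)_{q\in Q_A}$. Rules are applied at the root of a term, and $t\cdot w$ is the term reached from $t$ on input $w$. A term $t$ has a pattern $[t]$, whose label at $w$ is the variable $t\cdot w$, or else the output bit of the root of $t\cdot w$. This operation commutes with substitution.

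We use the standard fact that $L=[S]$ for a constant $S$ of such a grammar [10, 11]. One takes a deterministic pushdown automaton that never blocks, whose $\lambda$-moves only pop, and whose acceptance is read when no $\lambda$-move applies. The symbols are the pairs of a state and a stack symbol that have no $\lambda$-move. Their arguments are the continuations after a pop, one for each state.

We delete every argument place $q$ of $A$ such that no word takes $A(x)$ to $x_q$. After this, every subterm of a right-hand side for $A$ has the form $A(x)\cdot v$.

Form a finite graph on the symbols. For each subterm $B((e_q)_{q\in Q_B})$ of a right-hand side for $A$, put an edge from $A$ to $B$, carrying the tuple of patterns $\sigma=([e_q])_{q\in Q_B}$. Tuples compose along paths. By induction on $|v|$, every non-variable subterm of $A(x)\cdot v$ has the pattern $[B](\sigma_\rho)$, where $\sigma_\rho$ is the composite along some path $\rho$ from $A$ to $B$.

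A *stack* is a path $\pi$ starting at $S$. If it ends at $A$, its composite $s(\pi)$ is a tuple of languages indexed by $Q_A$, and there is a word $u_\pi$ with

$$L/u_\pi=[A](s(\pi)).\tag{3}$$

We discard symbols at which no stack ends.

### 3.2 Charts and flats

A *chart* at $A$ is a tuple $W=(W_q)_{q\in Q_A}$ of patterns over at most $|Q_A|$ variables, called its *parameters*, each of which occurs in $W$. It *contains* the tuples $W(t)$, as $t$ ranges over tuples of languages.

For each $A$, choose a finite set of charts that together contain $s(\pi)$ for all stacks ending at $A$. The identity chart shows that such a cover exists. Among these covers, minimise the number of charts with $|Q_A|$ parameters, then the number with $|Q_A|-1$ parameters, and so on.

For each parameter $p$ of each chosen chart, fix an occurrence, at node $z$ of $W_q$ say. Then $t_p=W_q(t)/z$. Let $\Lambda\geq0$ bound the lengths of all these nodes.

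The *coordinates* at $A$ are the pairs $(q,z)$ with $q\in Q_A$ and $|z|\le\Lambda$. We identify $q$ with $(q,\lambda)$, and extend $s(\pi)$ by giving coordinate $(q,z)$ the value $s(\pi)_q/z$. The parameters of $W$ can now be read from a tuple $t$ by selecting coordinates. We write $\operatorname{par}_W t$ for this selection, and put

$$W^+=\{t : t_q=W_q(\operatorname{par}_W t)\text{ for all }q\in Q_A\}.$$

The extended tuple $s(\pi)$ lies in $W^+$ exactly when $W$ contains the original tuple.

Each edge also acts on extended tuples by patterns. Its component at $(q,z)$ is $\sigma_q/z$ if $z$ is an inner node of $\sigma_q$. Otherwise $z=z_1z_2$, where $z_1$ is a leaf of $\sigma_q$ labelled $q'$, and the component is the variable $(q',z_2)$. From now on, tuples and edges are extended in this way.

The *heads* at $A$ are $[A]$ and the proper components of the edges leaving $A$. There are finitely many, and each has the form $[A(x)\cdot v]$. A *unit* is a pattern $T(W)$, where $T$ is a head at $A$ and $W$ is a chosen chart at $A$. Units are proper, and $L=[S]$ is one of them. Let $\mathcal M$ be the closure of the units under cuts. It is finite by Lemma 3.

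Call a stack *private* to $W$ if $W$ is the only chosen chart containing its value.

**Lemma 6.** *In every finite partition of the stacks private to $W$ there is a non-empty class $\Omega$ on which $\xi(\pi)=\operatorname{par}_W s(\pi)$ is minimal. Moreover, every member of $\mathcal M$ is visible.*

*Proof.* If $W$ had no private stacks, it could be dropped from the cover. Suppose that on each class $\xi=H(\eta)$, with $\eta$ shorter than $\xi$. Then $W$ could be replaced by the finitely many charts $W(H)$, all with fewer parameters. Either case contradicts the choice of the cover.

Now let $U=T(W)$ with $T=[A(x)\cdot v]$, and take a class on which $\xi$ is minimal. By (3), for $y\in\operatorname{dom}U$,

$$(U/y)(\xi(\pi))=L/u_\pi vy .$$

By Lemma 1(b), $(U/y)|_d$ is determined by the profile of $y$ on the contexts $(u_\pi v,r)$ with $\pi\in\Omega_0$ and $|r|\le d'$. So the units are visible, and Lemma 5 gives the rest. ∎

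Edges need not map charts into charts, so we need a second cover. A *flat* at $A$ is a set $Z$ of extended tuples in which some coordinates are free and the others are given by patterns in the free ones. We write $P^Z$ for the tuple of patterns giving all the coordinates in terms of the free ones.

**Lemma 7.** *For each $A$ there is a finite set of flats, covering the values of the stacks ending at $A$, such that the following hold for each of these flats $Z$.*

*(a) For each edge $\sigma$ from $A$ to $B$, the image $\sigma(Z)$ lies in one of the flats at $B$.*

*(b) $Z\subseteq W^+$ for some chosen chart $W$.*

*Proof.* A *hyperplane* of $Z$ is a subset given by an equation $t_x=H(t)$ among its free coordinates, with $x$ not occurring in $H$. It is a flat with one free coordinate fewer.

Start with the flat of all tuples. Whenever the stack values in a flat can be covered by finitely many of its hyperplanes, possibly none, replace the flat by those hyperplanes. This process terminates, since each replacement lowers the number of free coordinates.

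Let $Z$ be one of the resulting flats. Suppose its stack values are covered by finitely many sets, each defined by equations between patterns. Then one of these sets contains $Z$. For otherwise each has an equation that fails somewhere on $Z$. By (P2), each then meets $Z$ within a hyperplane or not at all, and $Z$ would have been replaced.

Apply this to the preimages under $\sigma$ of the flats at $B$, and to the sets $W^+$. ∎

We fix one choice in (a) for each flat and edge, and one choice $W(Z)$ in (b). Starting from a flat for the empty stack, this assigns to every stack a flat containing its value.

### 3.3 Closure

We can now prove the main lemma. We shall expand a child of a unit along one particular stack, and show that this expansion is valid for a class of stacks large enough to make the parameters minimal.

**Lemma 8.** *For every unit $U$ and letter $a$, the pattern $U/a$ is generated by $\mathcal M$.*

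*Proof.* Let $U=T_0(W)$, where $W$ is a chart at $A$, and put $E_0=U/a=(T_0/a)(W)$.

Choose $\delta\ge0$ with the following property. Whenever $Z$ is one of our flats and $T$ is a head or a coordinate at its symbol, every variable occurring in $T(P^Z)$ has an occurrence at depth at most $\delta$. This is possible because there are finitely many such pairs.

*Types of stacks.* Let $\pi=e_1\cdots e_m$ be a stack ending at $A$. Its *level* $n$ is the point after $e_n$. Let $\Gamma_{i,j}$ be the tuple of patterns expressing the coordinates at level $j$ by those at level $i$.

A coordinate at level $n$ is *shallow* if it occurs at depth at most $\delta$ in some component of $\Gamma_{n,m}$. The edge $e_n$ is *active* if its component at some shallow coordinate of level $n$ is proper.

An active edge turns a leaf of depth at most $\delta$ in a component of $\Gamma_{n,m}$ into an inner node of that component of $\Gamma_{n-1,m}$. The node stays inner at all lower levels. Hence the number of active edges is bounded independently of $\pi$.

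The active edges divide $\pi$ into *segments*, possibly without edges, and each level belongs to one segment. Every shallow coordinate at the upper end of a segment is simply a copy of a coordinate at its lower end. The *type* of $\pi$ records the list of active edges and, for each segment:

- the flats at its two ends;
- the set of shallow coordinates at its upper end;
- the coordinates at its lower end of which these are copies.

There are finitely many types. By Lemma 6 there is a non-empty set $\Omega$ of stacks, private to $W$ and all of one type, on which $\xi=\operatorname{par}_W s$ is minimal.

*The base stack.* Fix $\pi_0=e_1\cdots e_m\in\Omega$. From now on, levels, the maps $\Gamma_{i,j}$ and the flats $Z_n$ refer to $\pi_0$. Since $\pi_0$ is private to $W$, we have $W(Z_m)=W$, and so $Z_m\subseteq W^+$.

Let level $n$ belong to the $r$th segment, whose lower end is level $i$. For $\pi\in\Omega$, take the value of $\pi$ at the lower end of its own $r$th segment, and apply $\Gamma_{i,n}$. Call the result $t_n(\pi)$. It lies in $Z_n$, by equality of types and Lemma 7(a). All coordinates at level $m$ are shallow, so $t_m(\pi)=s(\pi)$.

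The pattern $T_0/a$ is either a coordinate at $A$, or $[B](\sigma_\rho)$ for a path $\rho$ from $A$. In the second case we append $\rho$ to $\pi_0$. This gives further levels $n>m$, with their flats $Z_n$, and we put $t_n=\Gamma_{m,n}(t_m)$.

*The induction.* Let $T$ be a head or a coordinate at level $n$, and let $E$ be a pattern over the parameters of $W$. Put $\nu=\min(n,m)$. Call $(n,T,E)$ *good* if

$$T(t_n)=E(\xi)\quad\text{on }\Omega,\tag{4}$$

$$T(\Gamma_{\nu,n}(t))=E(\operatorname{par}_W\Gamma_{\nu,m}(t))\quad\text{for all }t\in Z_\nu .\tag{5}$$

Since $Z_m\subseteq W^+$, the pattern $E_0$ occurs in a good triple, either $(m,T_0/a,E_0)$ or $(m+|\rho|,[B],E_0)$. It suffices to prove that $E$ is generated by $\mathcal M$ whenever $(n,T,E)$ is good. We use induction on $n$, treating coordinates before heads at each level. We may assume that $E$ is proper.

Suppose first that $T$ is a coordinate. Then $n\ge1$, as level 0 has no coordinates. Let $T_1$ be the component of $e_n$ at $T$, which is a head or a coordinate at level $n-1$. We show that $(n-1,T_1,E)$ is good.

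Equation (5) is unchanged if $n>m$. If $n\le m$, it holds because $e_n$ maps $Z_{n-1}$ into $Z_n$.

Equation (4) is immediate if $n>m$ or $e_n$ is inactive, since then $e_n$ maps $t_{n-1}$ to $t_n$. So let $e_n$ be active, and let $u(\pi)$ be the value of $\pi$ just before its corresponding active edge. We know that $T_1(u(\pi))=E(\xi(\pi))$. By equality of types, $u(\pi)$ and $t_{n-1}(\pi)$ both lie in $Z=Z_{n-1}$, and they agree on the shallow coordinates.

It remains to see that the shallow coordinates determine $T_1$ on $Z$. Equation (5) for $(n-1,T_1,E)$ and (P2) give an identity of patterns,

$$T_1(P^Z)=E(\operatorname{par}_W\Gamma_{n-1,m}(P^Z)).$$

Any variable $x$ occurring on the left has an occurrence at depth at most $\delta$. On the right, this occurrence lies in a copy of some $P^Z_c$, where $c$ occurs in $\Gamma_{n-1,m}$ at depth at most $\delta$. So $c$ is shallow, and its value determines that of $x$. Hence $T_1(t_{n-1}(\pi))=T_1(u(\pi))$, which proves (4).

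Now suppose that $T$ is a head. Let $W_1=W(Z_n)$, and consider the unit $U_1=T(W_1)$. On $Z_n$ we have $T(t)=U_1(\operatorname{par}_{W_1}t)$. So (4) becomes

$$U_1(\operatorname{par}_{W_1}t_n)=E(\xi),$$

and $U_1\wedge E$ is a cut of a unit. It therefore belongs to $\mathcal M$. Let $y\in\operatorname{dom}E$ be a leaf of $U_1$, and let $c$ be the coordinate from which its parameter is read. Taking subtrees at $y$ in (4) and (5) shows that $(n,c,E/y)$ is good. Thus $E/y$ is generated by $\mathcal M$, and by (2) so is $E$. ∎

**Theorem 1.** *Every deterministic context free language has an unambiguous CFG with the stopped FCP.*

*Proof.* For every $M\in\mathcal M$ and letter $a$, the pattern $M/a$ is generated by $\mathcal M$. For units this is Lemma 8. It passes to cuts by Lemma 4, since $(M\wedge E)/a=(M/a)\wedge(E/a)$. Fix a finite term $e_{M,a}$ over $\mathcal M$ that denotes $M/a$, giving each member of $\mathcal M$ one argument for each variable that occurs in it.

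The non-terminals are the pairs $\langle M,c\rangle$, where $M\in\mathcal M$ and $c$ is either 1 or a variable of $M$. The start symbol is $\langle L,1\rangle$. We have the rule $\langle M,1\rangle\to\lambda$ if the root of $M$ is labelled 1.

Consider a position in $e_{M,a}$, reached through argument $x_1$ of $M_1$, then argument $x_2$ of $M_2$, and so on up to $x_r$ of $M_r$, with $r\ge0$. According as this position holds a variable $x$ or a member $N$ of $\mathcal M$, we add

$$\langle M,x\rangle\to a\langle M_1,x_1\rangle\cdots\langle M_r,x_r\rangle
\quad\text{or}\quad
\langle M,1\rangle\to a\langle M_1,x_1\rangle\cdots\langle M_r,x_r\rangle\langle N,1\rangle .$$

The leaves of a pattern form a prefix-free set, so each node of $M/a$ has a unique factorisation along $e_{M,a}$. By induction on length, $\langle M,c\rangle$ generates exactly the nodes of $M$ labelled $c$, each with one derivation tree.

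Finally, $M$ is visible by Lemma 6. Taking $d=0$ gives a finite set $F$ and a function $g$ on $2^F$ such that $g(F(y))$ is the label of $y$ whenever $y\in\operatorname{dom}M$. Let $\mathit{Acc}=g^{-1}(c)$, and let $\mathit{Stop}$ consist of the profiles that $g$ maps to variables. By induction on length, a string lies in $\operatorname{dom}M$ exactly when none of its proper prefixes has a profile in $\mathit{Stop}$. So this test defines the set generated by $\langle M,c\rangle$. ∎

## 4 Inference

Once the non-terminals are defined by tests, inference follows the dual method of [1, 2, 7]. We include the short argument for completeness. Fix a target $L$ and a bound $f\geq1$. Let $\mathcal L(f)$ be the class of languages that have a grammar with the stopped FCP, with at most $f$ contexts in each test and at most $f$ symbols on each right-hand side.

Given finite sets $K$ of strings and $F\ni(\lambda,\lambda)$ of contexts, we define a grammar $G(K,F)$. Its non-terminals are all tests using at most $f$ contexts from $F$. Its start symbol is the test that never stops and accepts when $(\lambda,\lambda)$ does.

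Extend $[\![\cdot]\!]$ to strings of tests and letters by concatenation. A rule $N\to\alpha$ is *valid* if $[\![\alpha]\!]\subseteq[\![N]\!]$. The grammar $G(K,F)$ contains the rules with $|\alpha|\le f$ and

$$[\![\alpha]\!]\cap K\subseteq[\![N]\!].$$

Enlarging $F$ can only add rules, and enlarging $K$ can only remove them.

**Lemma 9.** *For each $F$ there is a finite $K_0$ such that, for all $K\supseteq K_0$, the grammar $G(K,F)$ is the same and generates a subset of $L$.*

*Proof.* Put into $K_0$ one witness against each of the finitely many invalid rules. Exactly the valid rules remain. By induction on derivations, each $N$ then generates a subset of $[\![N]\!]$. ∎

**Lemma 10.** *If $L\in\mathcal L(f)$, there is a finite $F_0\subseteq Con(L)$ such that $G(K,F)$ generates all of $L$, for every $K$ and every $F\supseteq F_0$.*

*Proof.* Take a grammar witnessing $L\in\mathcal L(f)$. A context that accepts no string appears in no profile, and can be removed from its tests. Let $F_0$ consist of the remaining contexts. Replacing each non-terminal by its test turns every rule into a valid rule, and valid rules are never removed. ∎

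## 5 Learning Model

We use the model of [1]. The learner receives an enumeration $w_1,w_2,\dots$ of a non-empty language $L$, may ask membership queries, and outputs a grammar after each example. It *identifies $L$ in the limit* if, on every enumeration, its outputs are eventually one fixed grammar for $L$. It has *polynomial update time* if each step takes time polynomial in the number and total length of the examples so far.

This requirement alone is weak, because an enumerative learner can meet it by postponing its work [14]. The substance of our result is Theorem 1, which allows the hypothesis to be built directly from observed contexts.

## 6 Algorithm

The learner enlarges $F$ only when its grammar misses an example. Since a test may accept strings outside $Sub(L)$, it also adds one string from a fixed enumeration of $\Sigma^*$ to $K$ at each step.

> **Algorithm 1: Learning with stopped tests**
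>
> **Data:** an alphabet $\Sigma$ and a bound $f$
>
> **Result:** a sequence of CFGs
>
> Set $D\leftarrow\emptyset$ and $F\leftarrow\{(\lambda,\lambda)\}$. For $i=1,2,\dots$:
>
> 1. Add $w_i$ to $D$.
> 2. Let $K$ be $Sub(D)$ together with the first $i$ strings in length-lexicographic order.
> 3. If $G(K,F)$ fails to generate some string of $D$, set $F\leftarrow Con(D)$.
> 4. Output $G(K,F)$.

### 6.1 Proof

**Theorem 2.** *For each fixed $f$, Algorithm 1 identifies the non-empty languages of $\mathcal L(f)$ in the limit from positive data and membership queries, with polynomial update time. Every deterministic context free language belongs to $\mathcal L(f)$ for all sufficiently large $f$.*

*Proof.* Once $F$ contains the set $F_0$ of Lemma 10, it never changes again. If it changed infinitely often, it would come to contain $F_0$. So $F$ stabilises.

Every string eventually enters $K$. By Lemma 9, the output stabilises on a grammar for a subset of $L$. If this grammar missed a string of $L$, the assignment in step 3 would be made at every sufficiently late step. Then $F$ would contain $F_0$, contradicting Lemma 10.

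There are at most $(|F|+1)^f\,2^{2^{f+1}}$ tests, so for fixed $f$ there are polynomially many candidate rules. Whether $w\in[\![\alpha]\!]$ can be decided by dynamic programming from the profiles of the substrings of $w$. Both the construction of $G(K,F)$ and the parsing of $D$ thus take polynomial time. The last assertion follows from Theorem 1. ∎

For $f\ge2$, the class $\mathcal L(f)$ also contains every language with an FCP grammar in Chomsky normal form that uses at most $f$ contexts per non-terminal. The inherently ambiguous languages of [1] are therefore retained.

## 7 Discussion

We return to the question of context sensitive representations. A Distributional Lattice Grammar (DLG) [15] pools the contexts obtained from different analyses of one string. With the exact lattice on a finite set $F\ni(\lambda,\lambda)$, its parsing rule can be written as follows. Put $\varphi(w)=F(w)$ for $|w|\le1$. For longer $w$, put

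$$\varphi(w)=\bigcup_{w=uv,\ u,v\ne\lambda}\{(l,r)\in F : l\,\varphi(u)'\,\varphi(v)'\,r\subseteq L\}.$$

By induction, $\varphi(w)\subseteq F(w)$. We say that $L$ *has a DLG* if, for some $F$, we have $(\lambda,\lambda)\in\varphi(w)$ for all $w\in L$.

We compare this with a generous notion of definable CFG, following [7]. Let $\mathcal E(L)$ be the closure of the quotients of $L$ and the finite languages under Boolean operations, concatenation and star. It includes every set defined by a test. A *sound interpretation* of a grammar for $L$ assigns a language $X_N$ to each non-terminal, so that every rule is a valid inclusion and $X_S\subseteq L$.

**Theorem 3.** *There is a context free language $L$ that has a DLG, but no CFG with a sound interpretation in $\mathcal E(L)$.*

*Proof.* The language $L_0$ below is modelled on an inherently ambiguous example that Kanazawa and Yoshinaka use to delimit their class [7]. We add auxiliary languages that make it accessible to a DLG. With all exponents positive, let

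$$L_0=\{a^ib^jc^kd^l : i=k\text{ or }j\ge l\},\qquad
A=\bigcup_m\{a,b\}^m\{c,d\}^m,\qquad B=\{b^jc^kd^j\}.$$

Let $\mathcal N$ consist of the four single letters and the context free languages

$$L_0,\quad A,\quad A\{c,d\},\quad c^+,\quad c^+d,\quad B,\quad Bd,\quad b^*B,\quad a^+B,\quad a^+b^*B,\quad a^+Bd^+ .$$

Using new letters $\#_N$ and $\natural_N$, put

$$L=\bigcup_{N\in\mathcal N}\big(\#_NN\cup\{\natural_N\#_N\}\big).$$

*$L$ has a DLG.* Let $F$ consist of $(\lambda,\lambda)$ and the contexts $(\#_N,\lambda)$, $(\natural_N,\lambda)$ and $(\lambda,\#_N)$. The last three define $N$, $\{\#_N\}$ and $\{\natural_N\}$ respectively.

Every $w\in N$ of length at least 2 lies in a product $PQ\subseteq N$, where $P$ and $Q$ are intersections of members of $\mathcal N$. For $N\ne L_0$, this follows by removing the first or last letter. For $L_0$, use

$$L_0=a^+b^*B\ \cup\ (A\cap a^+B)\,d\ \cup\ (L_0\cap a^+Bd^+)\,d .$$

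Induction on length gives $(\#_N,\lambda)\in\varphi(w)$ for all $w\in N$. Splitting off the first letter then gives $(\lambda,\lambda)\in\varphi(w)$ for all $w\in L$.

*A property of $\mathcal E(L)$.* For a language $X$, consider the table recording whether $uv\in X$. Its rows are indexed by the suffixes $u$ of $a^nb^j$, and its columns by the prefixes $v$ of $b^jc^n$. Call $X$ *tame* if there is an $h$ such that, for every $n$ and all sufficiently large $j$, this table has at most $h$ distinct rows.

Regular languages are tame, and Boolean operations preserve tameness. The row of $u$ for $XY$ is determined by its row for $X$ and by the set of rows for $Y$ of those $u_2$ with $u\in Xu_2$. The row of $u$ for $X^*$ is determined by whether $u\in X^*$ and by the set of rows for $X$ of those $u_2$ with $u\in X^*u_2$. So concatenation and star preserve tameness too.

Now consider the quotient of $L$ by $(l,r)$. If $l$ does not begin with some $\#_N$, then $luvr\in L$ forces $uv=\lambda$. So let $l=\#_Nl_1$, put $x=l_1uvr$ and $g=|lr|$, and take $j>n+g$.

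The string $x$ has at most $g$ occurrences of $d$. On such strings, each member of $\mathcal N$ other than $L_0$, $A$ and $A\{c,d\}$ agrees with a regular language. Furthermore, unless $uv\in\{\lambda,b,\dots,b^g\}$, the string $x$ has more occurrences of $b$ than of $c$ and $d$ together. It then lies in neither $A$ nor $A\{c,d\}$, and it lies in $L_0$ exactly when it lies in $a^+b^+c^+d^+$.

In every case the table agrees with that of a regular language which does not depend on $n$ or $j$. Hence every member of $\mathcal E(L)$ is tame.

*No CFG has a tame interpretation.* Suppose one does. Let $h$ be a common bound for the sets $X_N$. By Ogden's lemma [16] there is an $n$ such that any generated string with $n$ marked positions can be written $\alpha uzv\beta$, where $uv$ contains a marked position and

$$S\Rightarrow^*\alpha N\beta,\qquad N\Rightarrow^*uNv,\qquad N\Rightarrow^*z .$$

Take $j$ large enough that the tables with parameters $(h+1)n$ and $j$ have at most $h$ distinct rows. Mark the letters $a$ in $\#_{L_0}a^nb^{2j}c^nd^{2j+1}$.

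Each of $u,v$ lies within one block of letters, or pumping would destroy the form of the string. If $uv$ had different numbers of $a$ and $c$, we could leave $L$ by pumping down when it contains $b$, and by pumping up otherwise. So $u=a^p$, $v=c^p$ and $z=a^ib^{2j}c^k$, with $1\le p\le n$ and $i,k\le n$.

By soundness, $X_N$ contains everything that $N$ generates, and $\alpha X_N\beta\subseteq L$. Hence, for $0\le t,t'\le h$,

$$a^{i+pt}b^j\cdot b^jc^{k+pt'}\in X_N\iff t=t'.$$

This gives $h+1$ distinct rows, a contradiction. ∎

Pooling information across derivations thus does more than save space. It lets a finite set of contexts describe a context free language whose context free structure cannot be defined from contexts by any extended regular expression.

Two questions remain open. Our proof of Theorem 1 uses compactness and a minimal cover, and gives no bound on $f$ or on the size of the grammar in terms of the automaton. We also do not know whether every unambiguous context free language has a grammar with a sound interpretation in $\mathcal E(L)$.

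## 8 Conclusion

Every deterministic context free language has a grammar whose non-terminals are defined by finitely many contexts, used positively and negatively, together with a stopping rule. The dual approach, with ordinary CFGs as hypotheses, therefore reaches each LR language at some finite value of its parameter. For context free languages in general, even extended regular definitions are insufficient, and a lattice grammar can succeed where they fail.

## References

1. Clark, A.: Learning context free grammars with the syntactic concept lattice. In: Proceedings of ICGI (2010) 38–51
2. Yoshinaka, R.: Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In: Developments in Language Theory (2011) 429–440
3. Leiß, H.: Learning context free grammars with the finite context property: A correction of A. Clark's algorithm. In: Formal Grammar (2014)
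4. Clark, A., Eyraud, R.: Polynomial identification in the limit of substitutable context-free languages. Journal of Machine Learning Research **8** (2007) 1725–1745
5. Knuth, D.E.: On the translation of languages from left to right. Information and Control **8** (1965) 607–639
6. Kanazawa, M., Yoshinaka, R.: A hierarchy of context-free languages learnable from positive data and membership queries. In: Proceedings of ICGI, PMLR **153** (2021) 18–31
7. Kanazawa, M., Yoshinaka, R.: Extending distributional learning from positive data and membership queries. In: Proceedings of ICGI, PMLR **217** (2023) 8–22
8. Ishizaka, H.: Polynomial time learnability of simple deterministic languages. Machine Learning **5** (1990) 151–164
9. Mathew, P., Penelle, V., Sreejith, A.V.: Learning deterministic one-counter automata in polynomial time. arXiv:2503.04525 (2025)
10. Courcelle, B.: A representation of trees by languages, I and II. Theoretical Computer Science **6** and **7** (1978)
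11. Jančar, P.: Equivalence of pushdown automata via first-order grammars. arXiv:1812.03518
12. Sénizergues, G.: L(A)=L(B)? Decidability results from complete formal systems. Theoretical Computer Science **251** (2001) 1–166
13. Bell, J., Smertnig, D.: Noncommutative rational Pólya series. Selecta Mathematica **27** (2021)
14. Pitt, L.: Inductive inference, DFAs, and computational complexity. In: Analogical and Inductive Inference, LNAI 397 (1989) 18–44
15. Clark, A.: A learnable representation for syntax using residuated lattices. In: Formal Grammar (2009)
16. Ogden, W.: A helpful result for proving inherent ambiguity. Mathematical Systems Theory **2** (1968) 191–194
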